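# A short proof of almost sure adaptation in density estimation from sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Blanke's theorem on the almost sure rate of a kernel density estimator that adapts both to the smoothness $r_0$ of the density and to the regularity $\gamma_0$ of the sample paths. A one-step recursion for the logistic function replaces coupling and Bernstein's inequality, and the selection rules are analysed path by path. The asymptotic constant is unchanged, and the conditions on the tuning parameters are weaker. Two counterexamples show that a tacit hypothesis cannot be dropped, and that the companion result for known $\gamma_0$ needs a small correction.

*Key words:* sampled process, kernel estimator, strong mixing, Lepskii's method, almost sure convergence.

*MSC:* 62G07, 62M09, 60F15.

## 1 Introduction

Suppose that a continuous time process is recorded at times $\delta_n,2\delta_n,\dots,n\delta_n$, and that its marginal density $f$ is to be estimated at a point. The right bandwidth depends on the smoothness $r_0$ of $f$. The smallest useful step $\delta_n$ also depends on a coefficient $\gamma_0$ that measures the dependence between nearby observations.

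Castellana and Leadbetter (1986) found that irregular paths allow parametric rates in continuous time. Sampling schemes that preserve the continuous time rates were studied by Bosq (1997) and by Blanke and Pumo (2003). Using the method of Lepskii (1990), Blanke (2003, 2006) then built an estimator that attains the almost sure rate $(\ln n/n)^{r_0/(2r_0+d)}$ with neither coefficient known. This is Theorem 4.1 of Blanke (2006), cited below as [B]. Our comments on that paper refer to its preprint version.

The proof in [B], of which we know no later simplification, has three layers. Blocks of observations are replaced by independent ones through the coupling theorem of Rio (2000), and Bernstein's inequality is applied, with variance bounds taken from Blanke and Pumo (2003). The argument is then repeated for the preliminary estimators. Finally, the probability of underestimating $r_0$ is split into five series, each shown to converge.

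We rely instead on three observations.

- Chernoff's method can be run with the logistic function in place of the exponential. This function dominates its first two derivatives and is *bounded*, so the covariance inequality for bounded variables suffices to handle the dependence.
- All the covariances are controlled by one integral of a monotone function, whatever $\gamma_0$ may be.
- Only the candidates $1,\dots,r_0$ need to be studied. Once their almost sure behaviour is known, the selection step is deterministic.

The only probabilistic results quoted in the proof are that covariance inequality and the Borel–Cantelli lemma.

Several ingredients are classical. Alternating blocks go back to Bernstein, and the comparison with the estimator of index $r_0$ is Lepskii's. Both are used in [B]. Expanding a test function one summand at a time is Lindeberg's device. See Rio (2000) for its use under mixing, and Dedecker, Merlevède and Rio (2023) for deviation inequalities obtained in this way with a piecewise polynomial test function. Our passage to a subsequence is of the kind used for laws of the iterated logarithm, as in Hall (1981) for independent data.

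Section 2 gives the assumptions and the basic almost sure bound. Section 3 treats adaptation to $r_0$, and Section 4 treats adaptation to both coefficients. The complete proof occupies Sections 5.1–5.5. Section 5.6 contains the two counterexamples and plays no part in it.

## 2 Almost sure convergence for a given sampling scheme

### 2.1 Assumptions and notation

Let $\{X_t,\ t\in\mathbb R\}$ be a measurable $\mathbb R^d$-valued process whose variables have a common density $f$, and fix $x\in\mathbb R^d$. For two $\sigma$-fields put
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|.$$
The covariance inequality (Ibragimov, 1962) states that, if $Y$ is $\mathcal A$-measurable and $Z$ is $\mathcal B$-measurable,
$$|\operatorname{Cov}(Y,Z)|\le4\,\alpha(\mathcal A,\mathcal B)\,\|Y\|_\infty\|Z\|_\infty.\tag{2.1}$$

The first assumption below is that of [B], and the second follows from the smoothness assumption made there.

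**Assumption 2.1**

(i) $f$ is bounded, and continuous at $x$.

(ii) For $s<t$, the pair $(X_s,X_t)$ has a density $f_{t-s}$ that depends only on $t-s$.

(iii) There are $\alpha_0>0$ and $0<\rho<1$ such that $\alpha\big(\sigma(X_s,s\le t),\sigma(X_s,s\ge t+u)\big)\le\alpha_0\rho^u$ for all $t$ and all $u>0$.

(iv) There are $0<u_0\le u_1$ such that $\|f_u-f\otimes f\|_\infty\le\pi(u)$ for $u\ge u_0$, where $\pi$ is bounded, and is decreasing and integrable on $[u_1,\infty)$.

(v) There is $\gamma_0>0$ such that $f_u(y,z)\le M(y,z)u^{-\gamma_0}$ for $0<u<u_0$ and $y,z$ in a neighbourhood of $x$, where $M$ is continuous at $(x,x)$.

**Assumption 2.2** $f$ is $r_0$ times continuously differentiable near $x$, for an integer $r_0\ge1$.

For a bounded Borel function $L$ with compact support, set
$$F_n(L;h,\delta)=\frac1{nh^d}\sum_{i=1}^nL\Big(\frac{x-X_{i\delta}}h\Big).$$
We call $L$ a *kernel* if $\int L=1$. A kernel is *of order $r$* if $\int u^jL(u)\,du=0$ for all multi-indices $j$ with $1\le|j|<r$. Put
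$$\delta^*(h,\gamma)=\begin{cases}h^d&\text{if }\gamma<1,\\ h^d\ln(1/h)&\text{if }\gamma=1,\\ h^{d/\gamma}&\text{if }\gamma>1.\end{cases}$$
We consider bandwidths $h_n\to0$ and bounded steps $\delta_n>0$ such that
$$\frac{\delta_n}{\delta^*(h_n,\gamma_0)}\to\infty,\qquad\frac{nh_n^d\delta_n^2}{(\ln n)^3}\to\infty.\tag{2.2}$$
For a fixed step the first condition is automatic.

### 2.2 Main results

**Lemma 2.1** *Let $V_1,\dots,V_m$ be centred variables such that $|V_j|\le1/2$ and $\alpha\big(\sigma(V_1,\dots,V_{j-1}),\sigma(V_j)\big)\le\alpha$ for every $j$. Put $v=\sum_jEV_j^2$. Then, for $\tau>0$,*
$$P(V_1+\dots+V_m\ge v+\tau)\le2e^{-\tau}+6m\alpha e^v.$$

**Theorem 2.1** *Let Assumption 2.1 and (2.2) hold. Let $L$ be a bounded Borel function with compact support, and write $F_n=F_n(L;h_n,\delta_n)$.*

*(a) Almost surely,*
$$\limsup_{n\to\infty}\sqrt{\frac{nh_n^d}{\ln n}}\;|F_n-EF_n|\le2^{3/2}f(x)^{1/2}\|L\|_2.$$

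*(b) If $\delta_n\equiv\delta$, this upper limit is almost surely $0$, even without condition (v).*

## 3 Adaptive procedure: $r_0$ unknown

We recall the construction of [B]. Fix $c,\delta>0$ and put
$$h_n(r)=c\Big(\frac{\ln n}n\Big)^{\frac1{2r+d}},\qquad\psi_n(r)=\Big(\frac{\ln n}n\Big)^{\frac r{2r+d}},$$
so that
$$h_n(r)^r=c^r\psi_n(r),\qquad\Big(\frac{\ln n}{nh_n(r)^d}\Big)^{1/2}=c^{-d/2}\psi_n(r).\tag{3.1}$$
Let $\ln_p$ be the $p$-fold iterated logarithm, with $p\ge2$. The symbol $\gamma_\infty$ stands for the fixed step and is regarded as larger than every real number. The steps are
$$\delta_n(r,\gamma)=\begin{cases}\delta&\text{if }\gamma=\gamma_\infty,\\ \delta^*(h_n(r),\gamma)\,\ln_pn&\text{if }\gamma\text{ is real and }r>d/\max(\gamma,1),\\ \big((\ln n)^3/(nh_n(r)^d)\big)^{1/2}\ln_pn&\text{otherwise.}\end{cases}\tag{3.2}$$

For each $r\ge1$ choose a kernel $K_r$ of order $r$ and two further kernels $\bar K_r$ and $\tilde K_r$. The kernel $\tilde K_r$ is a product of univariate kernels. Each factor is supported on an interval, has a bounded $r$-th derivative there, and vanishes at the endpoints together with its first $r-1$ derivatives. With $m_j=\int u^jK_r(u)\,du$ for $|j|=r$, define
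$$b_r=\sum_{|j|=r}\frac{m_j}{j!}\,\partial^jf(x)\quad(r\le r_0),\qquad L_r=\sum_{|j|=r}\frac{m_j}{j!}\,\partial^j\tilde K_r,$$
$$C(r)=2^{3/2}c^{-d/2}f(x)^{1/2}\|K_r\|_2+c^r|b_r|,\qquad C_1=C(r_0).$$

The candidate estimators and the preliminary estimators are
$$\hat f_{r,\gamma}=F_n\big(K_r;h_n(r),\delta_n(r,\gamma)\big),\qquad\tilde f_{r,\gamma}=F_n\big(\bar K_r;h_n(r),\delta_n(r,\gamma)\big),$$
$$\tilde b_{r,\gamma}=\big(\omega_nh_n(r)\big)^{-r}F_n\big(L_r;\omega_nh_n(r),\delta_n(r,\gamma)\big).$$
Here $\omega_n\ge1$ and $\omega_n^d=o(\ln_pn)$. The choice in [B] is $\omega_n\equiv1$. Given $a>0$ and integers $r_n\to\infty$, the thresholds and the selected index are
$$\tilde\eta(r,\gamma)=a\Big(2^{3/2}c^{-d/2}|\tilde f_{r,\gamma}|^{1/2}\|K_r\|_2+c^r|\tilde b_{r,\gamma}|\Big),$$
$$r^*(\gamma)=\max\Big\{s\in\{1,\dots,r_n\}:\ |\hat f_{r,\gamma}-\hat f_{s,\gamma}|\le\tilde\eta(r,\gamma)\psi_n(r)\ \text{ for }r=1,\dots,s\Big\}.\tag{3.3}$$

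**Assumption 3.1** $C(r)>0$ for $1\le r<r_0$.

This holds whenever $f(x)>0$. It is not displayed in [B], but it is used in Section 5.4 there, where the quantity $E_1$ must be positive. The results are false without it, by Proposition 4.1(a).

**Lemma 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $r\le r_0$ and $\gamma\ge\gamma_0$. Almost surely,*

*(i) $\limsup_n\psi_n(r)^{-1}|\hat f_{r,\gamma}-f(x)|\le C(r)$;*

*(ii) $\tilde\eta(r,\gamma)\to aC(r)$, provided that $\gamma=\gamma_\infty$ or $\omega_n\to\infty$.*

**Theorem 3.1** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $a>1$ and $\gamma\ge\gamma_0$. Suppose that $\gamma=\gamma_\infty$ or $\omega_n\to\infty$. Then, almost surely, $r^*(\gamma)\ge r_0$ for all large $n$, and*
$$\limsup_{n\to\infty}\Big(\frac n{\ln n}\Big)^{\frac{r_0}{2r_0+d}}\big|\hat f_{r^*(\gamma),\gamma}-f(x)\big|\le(a+1)C_1.$$

**Remarks**

- For shrinking steps, Theorem 3.1 of [B] asserts this bound with $\omega_n\equiv1$. We do not prove that version, because it is false in general, by Proposition 4.1(b). An arbitrarily slow $\omega_n\to\infty$ repairs it, with the same observations, rate and constant.
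- For the fixed step no modification is needed. This is the only case used in the next section.

## 4 Double adaptive procedure: $r_0$ and $\gamma_0$ unknown

Let $\Gamma_n$ consist of $\gamma_\infty$ and finitely many positive numbers, and let $\zeta>0$. Put $r_0^*=r^*(\gamma_\infty)$ and
$$\gamma_0^*=\min\Big\{\gamma\in\Gamma_n:\ |\hat f_{r_0^*,\gamma'}-\hat f_{r_0^*,\gamma}|\le\zeta\psi_n(r_0^*)\ \text{ for all }\gamma'\in\Gamma_n,\ \gamma'\ge\gamma\Big\}.\tag{4.1}$$
With $\omega_n\equiv1$, the estimator $\hat f_{r_0^*,\gamma_0^*}$ is exactly the doubly adaptive estimator of [B].

**Theorem 4.1** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $a>1$ and $\omega_n\equiv1$. Then*
$$\limsup_{n\to\infty}\Big(\frac n{\ln n}\Big)^{\frac{r_0}{2r_0+d}}\big|\hat f_{r_0^*,\gamma_0^*}-f(x)\big|\le(a+1)C_1+\zeta\qquad\text{a.s.}$$

**Remarks**

- In [B] one needs $a>2$, a bound on the growth of $r_n$, and conditions on the spacing of $\Gamma_n$. None of these is required here.
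- The next proposition accounts for the two points where our statements ask for more than those displayed in [B].

**Proposition 4.1** *For every $a>1$, each of the following occurs for some process satisfying Assumptions 2.1 and 2.2, with a suitable choice of $c$ and of the kernels.*

*(a) Assumption 3.1 fails, and the upper limits in Theorem 3.1 (with $\gamma=\gamma_\infty$) and in Theorem 4.1 (with a grid independent of $n$) are almost surely infinite.*

*(b) $f(x)>0$, $\omega_n\equiv1$, and the upper limit in Theorem 3.1 with $\gamma=\gamma_0$ is almost surely infinite.*

## 5 Proofs

### 5.1 Proof of Lemma 2.1

Let $\varphi(s)=(1+e^{v+\tau-s})^{-1}$. From $\varphi'=\varphi(1-\varphi)$ we get $0\le\varphi'\le\varphi\le1$ and $|\varphi''|\le\varphi$. For $|y|\le1/2$ it follows that $\varphi(s+y)\le e^{1/2}\varphi(s)\le2\varphi(s)$, and so, by Taylor's formula,
$$\varphi(s+y)\le\varphi(s)+\varphi'(s)\,y+\varphi(s)\,y^2.$$
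Put $T_j=V_1+\dots+V_j$, and take $s=T_{j-1}$ and $y=V_j$. Applying (2.1) to the last two terms gives
$$E\varphi(T_j)\le(1+EV_j^2)\,E\varphi(T_{j-1})+3\alpha.$$
By iteration, $E\varphi(T_m)\le e^v(\varphi(0)+3m\alpha)\le e^{-\tau}+3m\alpha e^v$. Since $\varphi\ge1/2$ on $[v+\tau,\infty)$, the lemma follows. ∎

### 5.2 Proof of Theorem 2.1

Write $h=h_n$ and $s_n=(nh_n^d\ln n)^{1/2}$. Let $Y_i=L_{n,i}\big((x-X_{i\delta_n})/h\big)$ for $i\le n$, where the Borel functions $L_{n,i}$ are uniformly bounded and vanish outside a fixed ball. We first show that, if $\sigma>0$ satisfies $\sigma^2>\limsup_n(nh^d)^{-1}\sum_iEY_i^2$, then for every $\beta>0$
$$P\Big(\Big|\sum_{i=1}^n(Y_i-EY_i)\Big|\ge\sqrt{8\beta}\,\sigma s_n\Big)=O(n^{-\beta}).\tag{5.1}$$

• *Covariances.* Let $u=|i-j|\delta_n>0$. Then $\operatorname{Cov}(Y_i,Y_j)$ is the integral of a bounded function against $f_u-f\otimes f$, over a set of measure $O(h^{2d})$ that shrinks to $(x,x)$. By (i), (iv) and (v), it is $O(h^{2d}u^{-\gamma_0})$ for $u\le u_1$ and $O(h^{2d}\pi(u))$ for $u>u_1$. It is also $O(h^d)$, by the Cauchy–Schwarz inequality. Hence it is $O(h^dw(u))$, uniformly in $i$ and $j$, where
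$$w(u)=\min(1,h^du^{-\gamma_0})\,\mathbf 1_{\{u\le u_1\}}+h^d\pi(\max(u,u_1)).$$
The function $w$ is nonincreasing, and splitting its integral at $h^{d/\gamma_0}$ gives $\int_0^\infty w=O(\delta^*(h,\gamma_0))$. By (2.2), $\sum_{k\ge1}w(k\delta_n)\le\delta_n^{-1}\int_0^\infty w\to0$. Thus, for large $n$,
$$\sum_{i,j}|\operatorname{Cov}(Y_i,Y_j)|\le\sum_iEY_i^2+o(nh^d)\le\sigma^2nh^d.\tag{5.2}$$

• *Deviations.* Put
$$\tau=\beta\ln n,\qquad\lambda=\Big(\frac{2\tau}{\sigma^2nh^d}\Big)^{1/2},\qquad q=\Big\lceil\frac{(1+3\beta)\ln n}{\delta_n\ln(1/\rho)}\Big\rceil.$$
Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $V_j$ be the sum of $\lambda(Y_i-EY_i)$ over block $j$. Then $\max_j\|V_j\|_\infty=O(\lambda q)\to0$ by (2.2), and $\sum_jEV_j^2\le2\tau$ by (5.2).

Blocks of the same parity are at least $q\delta_n$ apart in time. For large $n$, Lemma 2.1 therefore applies with $\alpha=\alpha_0n^{-1-3\beta}$ to each of the four sums $\pm\sum_{j\text{ odd}}V_j$ and $\pm\sum_{j\text{ even}}V_j$. If $|\sum_jV_j|\ge4\tau$, one of these sums is at least its own $v$ plus $\tau$. Hence
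$$P\Big(\Big|\sum_jV_j\Big|\ge4\tau\Big)\le4\big(2e^{-\tau}+6n\alpha e^{2\tau}\big)=(8+24\alpha_0)\,n^{-\beta}.$$
As $4\tau/\lambda=\sqrt{8\beta}\,\sigma s_n$, this is (5.1).

• *Part (a).* Take $L_{n,i}=L$. Then $h^{-d}EY_i^2=\int L(u)^2f(x-hu)\,du\to f(x)\|L\|_2^2$. Apply the Borel–Cantelli lemma to (5.1), and let $\beta\downarrow1$ and $\sigma\downarrow f(x)^{1/2}\|L\|_2$ along sequences.

• *Part (b).* With a fixed step, condition (v) was used for at most $u_0/\delta$ lags. For these we can use $2|\operatorname{Cov}(Y_i,Y_j)|\le EY_i^2+EY_j^2$ instead. This multiplies $\sigma$ in (5.1) by $(1+2u_0/\delta)^{1/2}$, which does not affect what follows.

Put $S_n=nh_n^d(F_n-EF_n)$ and fix $\beta>0$. Give each $n$ the label $\big(\lfloor n^{\beta/3}\rfloor,\lfloor h_n^{-\beta/3}\rfloor\big)$, and let $m=m(n)$ be the least integer with the same label. Both coordinates tend to infinity, so $m/n\to1$, $\theta_n:=h_n/h_m\to1$ and $s_m/s_n\to1$.

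Since $1/h_n\le n$ eventually, only $O(k)$ labels have first coordinate $k$, and for these $m^{-\beta}\le k^{-3}$. The sum of $m^{-\beta}$ over the distinct values of $m$ is therefore finite. By (5.1) and the Borel–Cantelli lemma,
$$\limsup_n|S_m|/s_n\le A\sqrt\beta\quad\text{a.s.},$$
where the constant $A$ does not depend on $\beta$.

Because the step is fixed, $S_n-S_m$ is the sum in (5.1) for $L_{n,i}=L-\mathbf 1_{\{i\le m\}}L(\theta_n\,\cdot)$. For this choice, the continuity of dilations in $L^2$ gives
$$\frac1{nh^d}\sum_iEY_i^2\le\|f\|_\infty\Big(\|L-L(\theta_n\,\cdot)\|_2^2+\big(1-\tfrac mn\big)\|L\|_2^2\Big)\to0.$$
So (5.1), with exponent $2$ and arbitrarily small $\sigma$, yields $S_n-S_m=o(s_n)$ a.s. Hence $\limsup_n|S_n|/s_n\le A\sqrt\beta$ a.s., and we let $\beta\downarrow0$. ∎

### 5.3 Proof of Lemma 3.1

• *Means.* By Taylor's formula, as $h\to0$,
$$EF_n(L;h,\delta)=\int L(u)f(x-hu)\,du=\sum_{|k|\le r}\frac{(-h)^{|k|}}{k!}\,\partial^kf(x)\int u^kL(u)\,du+o(h^r).$$
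Hence $E\tilde f_{r,\gamma}\to f(x)$ and $\psi_n(r)^{-1}|E\hat f_{r,\gamma}-f(x)|\to c^r|b_r|$. For $|k|\le|j|=r$, integration by parts gives $\int u^k\partial^j\tilde K_r=(-1)^rj!\,\mathbf 1_{\{k=j\}}$. The same formula therefore shows that $E\tilde b_{r,\gamma}\to b_r$.

• *Deviations.* Write $h=h_n(r)$ and $e_n=\big((\ln n)^3/(nh^d)\big)^{1/2}\asymp h^r\ln n$. For real $\gamma$, the steps (3.2) satisfy
$$\delta_n(r,\gamma)\asymp\max\big(\delta^*(h,\gamma),e_n\big)\ln_pn.$$
Moreover $\delta^*(\omega_nh,\gamma_0)\le\omega_n^d\,\delta^*(h,\gamma)$ for large $n$. So (2.2) holds for both bandwidths $h$ and $\omega_nh$, as it clearly does when $\gamma=\gamma_\infty$.

Theorem 2.1(a) and (3.1) now give (i), and also $\tilde f_{r,\gamma}\to f(x)$ a.s. They also give
$$\tilde b_{r,\gamma}-E\tilde b_{r,\gamma}=O\big(\omega_n^{-r-d/2}\big)\quad\text{a.s.}\tag{5.3}$$
When $\gamma=\gamma_\infty$, Theorem 2.1(b) replaces $O$ by $o$. In both cases of (ii) we obtain $\tilde b_{r,\gamma}\to b_r$ a.s., and (ii) follows. ∎

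### 5.4 Proof of Theorem 3.1

We omit $\gamma$ from the notation. Fix an outcome for which Lemma 3.1 holds for $r=1,\dots,r_0$. If $r<r_0$, then $\psi_n(r_0)=o(\psi_n(r))$, so
$$\limsup_n\frac{|\hat f_r-\hat f_{r_0}|}{\psi_n(r)}\le C(r)<aC(r)=\lim_n\tilde\eta(r).$$
For large $n$, the index $r_0$ thus belongs to the set in (3.3), and $r^*\ge r_0$. The definition of $r^*$ then gives
$$|\hat f_{r^*}-f(x)|\le\tilde\eta(r_0)\psi_n(r_0)+|\hat f_{r_0}-f(x)|\le\big(aC_1+C_1+o(1)\big)\psi_n(r_0).\qquad∎$$

### 5.5 Proof of Theorem 4.1

Apply Theorem 3.1 with $\gamma=\gamma_\infty$. Almost surely $r_0^*\ge r_0$ for large $n$. Taking $\gamma'=\gamma_\infty$ in (4.1), we then have
$$|\hat f_{r_0^*,\gamma_0^*}-f(x)|\le\zeta\psi_n(r_0^*)+|\hat f_{r_0^*,\gamma_\infty}-f(x)|\le\big(\zeta+(a+1)C_1+o(1)\big)\psi_n(r_0).\qquad∎$$

### 5.6 Proof of Proposition 4.1

Let $\varepsilon_k(t)$, $k\ge1$, be independent stationary processes, where $\varepsilon_k$ is redrawn as a fair bit at the points of a Poisson process of rate $\lambda_k\ge4^k$. Then $U_t=\sum_k2^{-k}\varepsilon_k(t)$ is uniform on $[0,1]$. The pair $(U_0,U_u)$ has density $\prod_k(1\pm e^{-\lambda_ku})$, the sign recording whether the $k$-th digits agree. This density differs from $1$ by at most
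$$\Pi(u)=\prod_k\big(1+e^{-4^ku}\big)-1.$$
The function $\Pi$ is decreasing, is $O(u^{-1/2})$ at $0$, and is $O(e^{-u})$ at infinity. By the Markov property, it also bounds the strong mixing coefficients.

Given a smooth compactly supported density $f$, let $X_t=Q(U_t)$, where the Borel map $Q$ sends the uniform law to $f$. Then $|f_u-f\otimes f|\le\Pi(u)\,f\otimes f$. So Assumption 2.1 holds with any $\gamma_0\ge1/2$. We take $x=0$.

• *Part (a).* Let $d=3$, $r_0=7$, and $f(y)=\|y\|^2$ near $0$, so that $C(1)=0$. Let $K_1=K_2=\bar K_1=K$ be even and nonnegative, and let $K_3$ be even. Then $L_1=L_3=0$. Put $B=\int\|u\|^2K(u)\,du$.

With $h=h_n(r)$, each summand $Y$ of a kernel estimator has $E|Y|+EY^2=O(h^5)$. All the steps (3.2) eventually exceed $h^3$, so the sum has variance $O(nh^5+nh^{10}\delta_n^{-1}\int\Pi)=O(nh^5)$. The estimator therefore differs from its mean by $o_P(h^{r+1})$. Hence, for each fixed $\gamma$,
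$$\hat f_{r,\gamma}=(B+o_P(1))\,h_n(r)^2\quad(r=1,2),$$
$$\tilde\eta(1,\gamma)\psi_n(1)=\big(2^{3/2}ac^{-5/2}B^{1/2}\|K\|_2+o_P(1)\big)h_n(1)^2,$$
$$|\hat f_{3,\gamma}|+\tilde\eta(3,\gamma)\psi_n(3)=O_P\big(h_n(3)^4\big)=o_P\big(h_n(1)^2\big).$$
The event $r^*(\gamma)\ge3$ forces $|\hat f_{1,\gamma}-\hat f_{3,\gamma}|\le\tilde\eta(1,\gamma)\psi_n(1)+\tilde\eta(3,\gamma)\psi_n(3)$. For large $c$, its probability thus tends to $0$. Both adaptive estimators are then at least $(B-o_P(1))h_n(1)^2$. Since $2/5<7/17$, their errors divided by $\psi_n(7)$ tend to infinity in probability, hence almost surely along a subsequence.

• *Part (b).* Let $d=1$ and $r_0=2$. Let $f(y)=1+y$ near $0$, with $\int_{-\infty}^0f=1/3$, and let $Q$ be the quantile function. Take $K_1=\frac12\mathbf 1_{[0,2]}$, so that $b_1=1$ and $L_1=\tilde K_1'$. Put $\kappa=2^{3/2}c^{-1/2}\|K_1\|_2$, and choose $c$ so large that $c/2>(a+1)\kappa$. Then choose $\tilde K_1$ so narrow that $W:=\|L_1\|_2^2/c^3\ge1$.

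For $\gamma_0>1$, the step for $r=1$ is $\delta_n=h_n(1)^{1/\gamma_0}\ln_pn$. By avoiding countably many values, we choose $\gamma_0>1$ such that $\delta_n/\delta_m$ is irrational for all large $n\ne m$. The times $i\delta_n$ are then all distinct. We omit $\gamma_0$ from the notation and put $D_n=\{|\tilde b_1|<1/(2a)\}$.

By Theorem 2.1(a) and Section 5.3, almost surely
$$|\hat f_1-1|\ge(c-\kappa-o(1))\psi_n(1),\qquad|\hat f_2-1|+\tilde\eta(2)\psi_n(2)=O(\psi_n(2)).$$
On $D_n$ we have $\tilde\eta(1)\le a\kappa+c/2+o(1)$, and $a\kappa+c/2<c-\kappa$. By the triangle inequality as in (a), $D_n$ forces $r^*=1$ for large $n$. The error is then at least of order $\psi_n(1)$, and $\psi_n(1)/\psi_n(2)\to\infty$. It remains to choose the rates $\lambda_k$ so that, almost surely, $D_n$ occurs infinitely often.

Suppose that $\lambda_1,\dots,\lambda_j$ have been chosen. Consider the auxiliary model in which the digits of index $k>j$ are independent fair bits at distinct sampling times, and condition on the first $j$ digit processes. The events $D_n$ are then independent.

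For large $n$, the only observations that contribute to $\tilde b_1$ are those whose first $j$ digits agree with those of $1/3$. They are i.i.d., with density $2^jf$ near $0$. Their number is almost surely $(2^{-j}+o(1))n$, by the ergodic theorem for the finite chain of the first $j$ digits, which makes only $O(n\delta_n)=o(n)$ jumps up to time $n\delta_n$. As $nh_n(1)^3=c^3\ln n$, expanding the exponential gives, for the conditional expectation and every real $z$,
$$\frac1{\ln n}\ln E\,e^{z\tilde b_1\ln n}\to z+\frac{Wz^2}2.$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this limit implies that $\tilde b_1$ lies in any given neighbourhood of a point $y$ with probability at least $n^{-(y-1)^2/(2W)-o(1)}$. So $D_n$ has conditional probability at least $n^{-1/2-o(1)}$. By the second Borel–Cantelli lemma, $D_n$ occurs infinitely often, almost surely, in the auxiliary model. Choose $N_j$ such that $\bigcup_{j\le n\le N_j}D_n$ has auxiliary probability at least $1-1/j$.

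This union involves finitely many sampling times. Impose lower bounds on all the $\lambda_k$, $k>j$, so that with probability at least $1-1/j$ every digit of index $k>j$ is redrawn between any two of these times. Given that event, the observations at these times follow the auxiliary law. Hence, for the true process,
$$P\Big(\bigcup_{n\ge j}D_n\Big)\ge(1-1/j)^2.$$
Each $\lambda_k$ receives finitely many constraints, so the construction can be carried out for all $j$. Letting $j\to\infty$ completes the proof. ∎
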